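\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{D}(#1\|#2)}
\newcommand{\Cs}{C^{\star}}
\newcommand{\js}{j^{\star}}
\newcommand{\qs}{q^{\star}}
\newcommand{\bD}{\bar{\Delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\clip}{clip}

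\begin{document}

\title{Optimal High-Confidence Identification of the\\ Maximal-Capacity Discrete Memoryless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The task of finding, from training symbols, which of $k$ unknown discrete memoryless channels has the largest capacity is studied. A policy is given that errs with probability at most $\delta$ and senses the channels $\cO(|\cX|\Cs e^{-\Cs}\sum_j\Delta_j^{-2}\log(1/\delta))$ times in expectation, plus explicit terms that do not depend on $\delta$. Here $\cX$ is the input alphabet, $\Cs$ is the largest capacity, and the $\Delta_j$ are the capacity gaps, capped at one nat. Compared with the bound of Egger et al., the squared-logarithmic factors disappear and the leading term no longer involves the output alphabet. A lower bound is proved that matches this term up to a universal constant, in the worst case over channels with prescribed capacities, provided that the gaps are at most one nat and $\Cs$ is bounded away from its largest possible value. For fixed alphabets and such $\Cs$, the policy is optimal for every $\delta<0.1$, up to a constant factor and one additive iterated-logarithm term. The main tool is a new confidence interval for the plug-in capacity estimator.
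\end{abstract}

\begin{IEEEkeywords}
Best-arm identification, Capacity estimation, Channel selection, Discrete memoryless channels, Gap entropy, Sample complexity
\end{IEEEkeywords}

\section{Introduction}

A transmitter that has several links to its receiver, and no model of any of them, must spend some time on training before it commits to one. Each training symbol reveals one sample from one row of one transition matrix, and each is a channel use that carries no data. This paper asks how many such symbols are needed to find the link of largest capacity, when the $k$ links are discrete memoryless channels (DMCs) with input alphabet $\cX$ and output alphabet $\cY$.

The question was posed by Egger, Bitar, Wachter-Zeh, G\"und\"uz and Weinberger \cite{egger}, who treat it as fixed-confidence best-arm identification in a multi-armed bandit. Let $\Delta_j$ be the capacity gap between the best channel $\js$ and channel $j$, let $\delta$ be the permitted error probability, and put $\lambda_j=\log(\delta^{-1}\log\Delta_j^{-1})$. Their main theorem bounds the number of channel senses by
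\begin{equation}\label{eq:old}
\cO\Big(\sum_{j\ne\js}\Delta_j^{-2}\,\lambda_j\,\big(\log^2\lambda_j+\log^2\Delta_j^{-1}\big)\Big),
\end{equation}
with a hidden factor of order $|\cX||\cY|$ up to logarithms. They also derive a converse in terms of divergences between rows of the transition matrices. They leave open a converse in terms of the gaps, and ask which quantities determine the difficulty of the problem.

For ordinary arms, ranked by their means, much more is known. Median elimination \cite{evendar} finds a nearly best arm, and exponential-gap elimination \cite{karnin} finds the best one with $\cO(\sum_j\Delta_j^{-2}\lambda_j)$ samples. Chen and Li \cite{chenli15,chenli16} conjectured that the iterated logarithms can be replaced by the \emph{gap entropy}, except for a single term that is unavoidable already for two arms \cite{farrell}. After progress by Chen, Li and Qiao \cite{clq}, the conjecture was proved by Aronow, Kallus and Lopatto \cite{akl} and by Yao, Zhao and Zhou \cite{yzz}. These upper bounds do not apply directly to capacity, which is not a mean and whose plug-in estimate is biased. In general models, the optimal coefficient of $\log(1/\delta)$ as $\delta\to0$ is the value of a max-min problem \cite{garivier,degenne}. That description leaves the dependence on the gaps and the alphabets implicit.

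On the estimation side, Tope and Morris \cite{tope21,tope23} give probably approximately correct (PAC) bounds on the capacity of a single observed DMC, and Liu, Zhang and Poor \cite{liu} study the learning of a decoding metric and a code rate. Entropy estimation over large alphabets is treated in \cite{jiao,wuyang}, and bandits ranked by general functionals in \cite{tran}. To our knowledge, \eqref{eq:old} is the best published gap-dependent bound for channel identification.

\paragraph{Contributions}
We show that the price of confidence in channel identification is
\begin{equation}\label{eq:law}
|\cX|\,\Cs e^{-\Cs}\sum_{j\ne\js}\Delta_j^{-2}\,\log\frac1\delta ,
\end{equation}
where $\Cs$ is the largest capacity and the gaps are at most one nat. Theorem~\ref{thm:main} bounds the expected stopping time by a constant multiple of \eqref{eq:law} plus explicit terms free of $\delta$. Since $\Cs e^{-\Cs}\le1/e$, this removes from the leading term of \eqref{eq:old} both squared logarithms and the factor $|\cY|$. There is a further gain when $\Cs$ is either small or large. The policy knows neither $\Cs$ nor the gaps.

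Theorem~\ref{thm:lower} shows that \eqref{eq:law} is necessary for some channels with any prescribed capacities, as long as $\Cs$ is bounded away from $\log\min\{|\cX|,|\cY|\}$. It provides, in this worst-case sense, the gap-based converse asked for in \cite{egger}. For fixed alphabets it also shows that the gap entropy in our upper bound is necessary.

The new ingredient in the upper bound is Proposition~\ref{prop:ci}, a confidence interval for capacity in which $\log(1/\delta)$ is multiplied only by a variance of order $Ce^{-C}$. Its proof truncates the information density of each input letter at a level set by the weight of that letter.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ci} derives the confidence interval. Section~\ref{sec:id} presents the policy and the main theorem, and Section~\ref{sec:pac} supplies its two approximate subroutines. Section~\ref{sec:lower} proves the converse, and Section~\ref{sec:concl} lists what remains open. The longer technical proofs are in the appendix.

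\section{Preliminaries and System Model}\label{sec:prelim}

Logarithms are natural, $[k]=\{1,\dots,k\}$, $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. We write $\KL{\cdot}{\cdot}$ for relative entropy, $\kl(\cdot,\cdot)$ for its binary version, and $\langle V,f\rangle=\sum_yV(y)f(y)$. A channel $W$ has rows $W_x=W(\cdot|x)$, mutual information $\mathrm{I}(P;W)$ and capacity $\mathrm{C}(W)$. From now on, $\cO$ and $\Theta$ hide only universal constants. We assume $|\cX|,|\cY|,k\ge2$ and set
\[
M=\min\{|\cX|,|\cY|\},\qquad \ell=\log(eM)\log(e|\cX|),\qquad L(z)=z^{-2}\log\log(16/z)\quad(0<z\le1).
\]

An instance consists of $k$ DMCs from $\cX$ to $\cY$ whose capacities $C_1,\dots,C_k$ have a unique maximum $\Cs=C_{\js}$. In one \emph{sense}, the learner picks a channel and an input letter, possibly using all earlier observations, and sees an independent output. After $\tau$ senses it stops and names a channel. A policy is \emph{$\delta$-correct} if, on every instance, it stops almost surely and names $\js$ with probability at least $1-\delta$. Throughout, $0<\delta<0.1$. For $j\ne\js$ let
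\[
\Delta_j=\Cs-C_j,\qquad \bD_j=\min\{\Delta_j,1\},\qquad \bD_{\min}=\min_{j\ne\js}\bD_j .
\]

\begin{definition}[Gap entropy \cite{chenli16}]\label{def:ent}
For a finite vector $d$ of positive numbers and $s\in\mathbb{Z}$, let $\cA_s=\{j:2^{-s}\le d_j<2^{1-s}\}$ and
\[
H(d)=\sum_jd_j^{-2},\qquad p_s=\frac1{H(d)}\sum_{j\in\cA_s}d_j^{-2},\qquad \Ent(d)=\sum_sp_s\log\frac1{p_s}.
\]
Without an argument, $H$ and $\Ent$ refer to $d=(\bD_j)_{j\ne\js}$.
\end{definition}

\begin{lemma}\label{lem:stable}
If $\rho\le d'_j/d_j\le K\rho$ for all $j$ and some $\rho>0$, $K\ge1$, then $\Ent(d')\le K^2\Ent(d)+\log(3+\log_2K)$.
\end{lemma}
\begin{proof}
Draw $J$ with probabilities proportional to $(d'_j)^{-2}$, and let $s$ and $s'$ be its classes under $d$ and $d'$. Then $\Ent(d')$ is the entropy of $s'$. The law of $s$ is at most $K^2p$ pointwise, so by Gibbs' inequality its entropy is at most $K^2\Ent(d)$. Given $s$, the class $s'$ takes at most $3+\log_2K$ values.
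\end{proof}

We use the following standard facts \cite[Thm.~4.5.1 and its corollaries]{gallager}. If $P$ achieves the capacity $C$ of $W$ and $Q$ is its output distribution, then
\begin{equation}\label{eq:kkt}
\KL{W_x}{Q}\le C\ \text{ for all }x,\quad\text{with equality if }P(x)>0.
\end{equation}
Moreover, some capacity-achieving $P$ has at most $M$ letters in its support. Since $Q\ge P(x)W_x$, \eqref{eq:kkt} gives the known bound (see, e.g., \cite{dytso})
\begin{equation}\label{eq:mass}
P(x)\le e^{-C}\quad\text{for all }x .
\end{equation}
We also use a theorem of Agrawal \cite{agrawal}. If $\hat V$ is the empirical distribution of $n$ independent samples from a distribution $V$ on $\cY$, then
\begin{equation}\label{eq:agrawal}
\EE\, e^{t\KL{\hat V}{V}}\le(1-t/n)^{-(|\cY|-1)}\qquad(0\le t<n).
\end{equation}

\section{A Confidence Interval for the Capacity Estimator}\label{sec:ci}

Fix one channel $W$ with capacity $C$. We keep the estimator of \cite{egger}: send every input letter $n$ times, form the empirical channel $\hat W$, and let $\hat C=\mathrm{C}(\hat W)$. This takes $n|\cX|$ senses. With $Q$ as in \eqref{eq:kkt}, define on the support of $W_x$ the information density
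\[
Z_x(y)=\log\frac{W_x(y)}{Q(y)} .
\]
Under $W_x$ it satisfies $\EE Z_x\le C$ and $\EE e^{-Z_x}\le1$.

A letter of weight $P(x)$ has $Z_x\le\log(1/P(x))$. A letter whose information density has large variance must therefore have small weight, and so has little influence on the estimate. The next lemma makes this quantitative.

\begin{lemma}\label{lem:moment}
Let $U$ take finitely many values, with $\EE U=0$, $U\le u$ and $\EE e^{-U}\le e^v$, where $u\ge1$ and $v>0$. Then $\EE U^2\le16uv$, and
\[
\log\EE e^{-sU}\le8uvs^2\qquad\text{for }0\le s\le\frac1{4\max\{1,v\}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

It yields a bound on underestimation in which neither alphabet appears.

\begin{lemma}\label{lem:lowertail}
For $0\le c<C$,
\[
\Pr[\hat C\le c]\le\exp\Big(-\frac{n\,e^{c}\,(C-c)^2}{32\,C}\Big).
\]
\end{lemma}
\begin{proof}
Let $P$ achieve the capacity of $W$, and let $\hat Q=\sum_xP(x)\hat W_x$. By convexity of relative entropy,
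\[
\mathrm{I}(P;\hat W)-\sum_xP(x)\langle\hat W_x,Z_x\rangle=\sum_xP(x)\KL{\hat W_x}{W_x}-\KL{\hat Q}{Q}\ge0 .
\]
Hence $\hat C\ge\sum_xP(x)\langle\hat W_x,Z_x\rangle$. For $P(x)>0$ put $u_x=1+\log(1/P(x))-C$. By \eqref{eq:mass}, $u_x\ge1$, and
\[
P(x)u_x=e^{-C}u_xe^{1-u_x}\le e^{-C}.
\]
By \eqref{eq:kkt}, Lemma~\ref{lem:moment} applies to $U=Z_x-C$ with $u=u_x$ and $v=C$. Let $\eps=C-c$ and $\lambda=\eps e^c/(16C)$. Then $\lambda P(x)\le\eps e^{-\eps}/(16C)\le1/(16\max\{1,C\})$. Chernoff's bound gives
\[
\Pr[\hat C\le c]\le\exp\Big(-n\lambda\eps+8n\lambda^2C\sum_xP(x)^2u_x\Big)\le\exp\big(-n\lambda\eps+8n\lambda^2Ce^{-C}\big)\le e^{-n\lambda\eps/2}.\qedhere
\]
\end{proof}

Overestimation is harder, because the optimal input of $\hat W$ depends on the data and may use letters whose $Z_x$ has very large variance. The analysis in \cite{egger} bounds all output probabilities from below by the inverse sample size, and pays a logarithm of the sample size for it. We instead truncate each row at its own level. Fix $c>0$. For integers $u\ge1$ let $\cT_{x,u}=\{y:Z_x(y)>c+u+1\}$ and
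\[
f_{x,u}(y)=W_x(\cT_{x,u})+\begin{cases}Z_x(y),&y\notin\cT_{x,u},\\ c+u,&y\in\cT_{x,u}.\end{cases}
\]

\begin{lemma}\label{lem:trunc}
Let $P$ be any input distribution, and let $u_x\ge1$ be integers such that $P(x)\ge e^{-c-u_x}$ on the support of $P$. For every realization of $\hat W$,
\[
\mathrm{I}(P;\hat W)\le\sum_xP(x)\Big[\KL{\hat W_x}{W_x}+\langle\hat W_x,f_{x,u_x}\rangle\Big].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trunc}.
\end{proof}

\begin{lemma}\label{lem:uppertail}
Let $c\ge C$, $0<\eps\le c$ and $0<\alpha<1$. Then $\Pr[\hat C>c+\eps]\le\alpha$ whenever
\[
n\ge\frac{400\,c}{\eps^2}\Big(e^{-c}\log\frac{2e}{\alpha}+2\ell\Big)+\frac{8|\cY|}{\eps}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The two tail bounds depend on the size of the capacity, which the learner does not know. We therefore combine them relative to a \emph{window} $[c_0,c_1]$, and let $\clip(z)$ be the point of the window nearest to $z$.

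\begin{proposition}\label{prop:ci}
There is a universal constant $K_0\ge2$ with the following property. Let $0\le c_0<c_1$, $0<\eps\le c_1-c_0$ and $0<\alpha\le1/e$. If
\begin{equation}\label{eq:n}
n\ge K_0\left(\frac{c_1e^{-c_0}}{\eps^2}\log\frac1\alpha+\frac{c_1\ell}{\eps^2}+\frac{|\cY|}{\eps}\right),
\end{equation}
then $\Pr[\,|\clip(\hat C)-\clip(C)|>\eps\,]\le\alpha$ for every channel, whether or not $C$ lies in the window.
\end{proposition}
\begin{proof}
Let $z=\clip(C)$. The event $\clip(\hat C)<z-\eps$ is empty unless $c:=z-\eps>c_0$. In that case $C\ge z$, and the event implies $\hat C\le c$. Since $(C-c)^2/C$ increases in $C\ge c$, Lemma~\ref{lem:lowertail} bounds its probability by $\exp(-ne^{c_0}\eps^2/(32c_1))\le\alpha/2$.

The event $\clip(\hat C)>z+\eps$ is empty unless $z+\eps<c_1$. In that case $C\le z$, and the event implies $\hat C>z+\eps$. Apply Lemma~\ref{lem:uppertail} with $(z+\eps/2,\eps/2,\alpha/2)$ in place of $(c,\eps,\alpha)$, noting that $c_0\le z+\eps/2\le c_1$.
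\end{proof}

\section{Best Channel Identification}\label{sec:id}

Our policy, \texttt{WindowChanID}, first finds a short window that probably contains $\Cs$, and then eliminates channels according to their clipped capacities. Clipping preserves order. A wrong window can thus delay the answer but does not affect the error guarantee, so the window needs to be found only with constant confidence.

Given a window of width $w=c_1-c_0$, regard channel $j$ as an arm with value $\mu_j=(\clip(C_j)-c_0)/w\in[0,1]$. A \emph{query} $(j,\eps,\alpha)$, with $\eps\le1$ and $\alpha\le1/e$, applies Proposition~\ref{prop:ci} with accuracy $w\eps$ to fresh samples of channel $j$, and returns the \emph{answer} $(\clip(\hat C)-c_0)/w$. The answer is \emph{accurate} if it is within $\eps$ of $\mu_j$. This has probability at least $1-\alpha$ given the past. Define the \emph{charge} of the query as
\begin{equation}\label{eq:charge}
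\eps^{-2}\Big(\log\frac1\alpha+a\Big)+\frac b\eps,\qquad\text{where }a=e^{c_0}\ell,\quad b=\frac{e^{c_0}|\cY|w}{c_1}.
\end{equation}
All our windows have $w\le2|\cY|$, so rounding up in \eqref{eq:n} at most doubles $n$. A query then uses at most $\kappa$ senses per unit of charge, where
\begin{equation}\label{eq:kappa}
\kappa=2K_0|\cX|\,c_1e^{-c_0}/w^2 .
\end{equation}

Two subroutines are described in Section~\ref{sec:pac}. The routine $\texttt{Median}(\cS,\eps,\alpha)$ returns, with probability at least $1-\alpha$, an arm whose value is within $\eps$ of the largest in $\cS$. The routine \texttt{Locate} returns a window. Elimination is done by Algorithm~\ref{alg:el}.

\begin{algorithm}[t]
\caption{$\texttt{PhasedEl}(\delta)$}\label{alg:el}
\begin{algorithmic}
\Require A window; $\beta=(\delta/K_1)^4$, where $K_1$ is a large universal constant
\For{phase $t=1,2,\dots$}
\State $\cS_1\gets[k]$. Leave the phase whenever the next query would take its total charge above $2^t$.
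\For{round $r=1,2,\dots$}
\State $\eps_r\gets2^{-r}$, \ $h_r\gets4^r|\cS_r|$, \ $\alpha_r\gets\beta h_r2^{-t}$
\State \textbf{if} $h_1+\dots+h_r>2^t$ \textbf{then} leave the phase
\State $j_r\gets\texttt{Median}(\cS_r,\eps_r,\alpha_r)$, \ $\theta_r\gets$ answer to $(j_r,\eps_r,\alpha_rt^{-2})$
\State $\cS\gets\cS_r$, \ $i\gets0$
\Repeat\Comment{screening passes}
\State $i\gets i+1$; query $(j,\eps_r,2^{-i}\alpha_rt^{-64/|\cS_r|})$ for every $j\in\cS$
\State Remove from $\cS$ every $j\ne j_r$ whose answer is below $\theta_r-3\eps_r$
\Until{the pass has kept more than half of the arms it queried}
\State $\cS_{r+1}\gets\cS$; \ \textbf{if} $|\cS_{r+1}|=1$ \textbf{then} output $j_r$ and stop
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

To control the expected stopping time, \texttt{WindowChanID} interleaves independent copies, a device from \cite{chenli15}. Copy $i=1,2,\dots$ runs \texttt{Locate} and then $\texttt{PhasedEl}(2^{-i}\delta)$ on the resulting window. It performs its senses at the times that are odd multiples of $2^{i-1}$. The first output of any copy is the output of the policy.

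\begin{theorem}\label{thm:main}
\texttt{WindowChanID} is $\delta$-correct, and on every instance
\begin{equation}\label{eq:main}
\EE[\tau]=\cO\Bigg(|\cX|\,\Cs e^{-\Cs}\Big[H\Big(\log\frac1\delta+\Ent\Big)+L(\bD_{\min})\Big]+|\cX|\,\Cs\ell H+|\cX||\cY|\sum_{j\ne\js}\frac1{\bD_j}\Bigg).
\end{equation}
\end{theorem}

Gibbs' inequality against the weights $1/((s+1)(s+2))$, $s\ge0$, gives $H\Ent=\cO(\sum_jL(\bD_j))$. For fixed alphabets, \eqref{eq:main} is therefore at most of the order of the bound of \cite{karnin} for rewards in $[0,1]$, so the whole additional factor in \eqref{eq:old} is gone. For growing alphabets, the product $|\cX||\cY|$ now multiplies only first powers of the inverse gaps, and does not multiply $\log(1/\delta)$.

The proof uses the following guarantee for Algorithm~\ref{alg:el}.

\begin{proposition}\label{prop:el}
Let $\js$ be a maximizer of $\mu_j$, not necessarily the only one, and let $d=(\mu_{\js}-\mu_j)_{j\ne\js}$.
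\begin{enumerate}
\item[(i)] $\texttt{PhasedEl}(\delta)$ outputs an arm other than $\js$ with probability at most $\delta$.
\item[(ii)] If $d_{\min}=\min_jd_j>0$, then with probability at least $1-\delta$ it stops after a total charge $\cO(\Lambda)$, where
\[
\Lambda=H(d)\Big(\log\frac1\delta+\Ent(d)+a\Big)+b\sum_{j\ne\js}d_j^{-1}+L(d_{\min}).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:el}.
\end{proof}

\begin{remark}
For $a=b=0$, the rate $\Lambda$ is the one established for sample means in \cite{akl,yzz}, and we claim no novelty for it. Growing budgets with error allowances proportional to $h_r$ come from \cite{clq}, and repeated screening from \cite{chenli15}. Grouping errors by nested sets of nearly best arms, and combining two error bounds through their geometric mean, appear in \cite{yzz}. We give a full proof because we need biased estimators, the charge \eqref{eq:charge}, and the ties that clipping creates.
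\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any window, the best channel maximizes $\mu_j$. By Proposition~\ref{prop:el}(i), the probability that some copy outputs a wrong channel is at most $\sum_i2^{-i}\delta=\delta$.

Let $N$ be the expression inside $\cO(\cdot)$ in \eqref{eq:main}, and consider copy $i$. By Lemma~\ref{lem:locate}, with probability at least $0.95$ the routine \texttt{Locate} uses $\cO(N)$ senses and returns a window with
\begin{equation}\label{eq:window}
w\le4,\qquad \Cs\le c_1\le8\Cs,\qquad c_0\le(\Cs-1)_+ .
\end{equation}
For such a window, $c_1e^{-c_0}\le8e^4\Cs e^{-\Cs}$. Also $wd_j=\min\{\Delta_j,\Cs-c_0\}$, which lies in $[\bD_j,4\bD_j]$ because $\min\{1,\Cs\}\le\Cs-c_0\le4$ and $\Delta_j\le\Cs$. With Lemma~\ref{lem:stable}, we obtain
\[
H(d)\le w^2H,\qquad\sum_jd_j^{-1}\le w\sum_j\bD_j^{-1},\qquad L(d_{\min})=\cO\big(w^2L(\bD_{\min})\big),\qquad\Ent(d)=\cO(1+\Ent).
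\]
Substituting these bounds, \eqref{eq:charge} and \eqref{eq:kappa} shows that $\kappa\Lambda=\cO(iN)$ at error level $2^{-i}\delta$. As $2^{-i}\delta\le0.05$, copy $i$ produces an output within $\cO(iN)$ of its own senses with probability at least $0.9$. In that event $\tau=\cO(2^iiN)$.

The copies are independent, so copy $i$ is the first for which this event occurs with probability at most $10^{1-i}$, and almost surely there is such a copy. Hence $\EE[\tau]=\cO(N\sum_i10^{1-i}2^ii)=\cO(N)$. In particular, the policy stops almost surely.
\end{proof}

\section{Approximate Identification and Choice of the Window}\label{sec:pac}

The routine $\texttt{Median}(\cS,\eps,\alpha)$ is the median elimination of \cite{evendar}, which \cite{egger} also uses. In stage $i=1,2,\dots$ it queries every remaining arm with accuracy $\eps_i=(3/4)^{i-1}\eps/8$ and error level $\alpha_i=2^{-i}\alpha/3$. It keeps the half with the largest answers, rounded up, and ends when one arm is left.

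\begin{lemma}\label{lem:median}
With probability at least $1-\alpha$, the arm returned has value at least $\max_{j\in\cS}\mu_j-\eps$. For any $a,b\ge0$ in \eqref{eq:charge}, the total charge is $\cO(|\cS|)$ times the charge of one query with parameters $(\eps,\alpha)$.
\end{lemma}
\begin{proof}
By Markov's inequality, with probability at least $1-3\alpha_i$ fewer than half of the answers in stage $i$ are inaccurate and a fixed best remaining arm is answered accurately. If that arm is dropped, some kept arm has an accurate answer that is at least as large. The best value thus falls by at most $2\eps_i$. Now $\sum_i2\eps_i=\eps$ and $\sum_i3\alpha_i=\alpha$. Stage $i$ queries at most $2^{2-i}|\cS|$ arms, and $\sum_ii(8/9)^i$ converges, which gives the charge.
\end{proof}

Used on its own, this routine improves the PAC bound of \cite[Thm.~3]{egger}.

\begin{theorem}\label{thm:pac}
For $0<\eps\le1$, a channel of capacity at least $\Cs-\eps$ can be found with probability at least $1-\delta$ using
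\[
\cO\left(k|\cX|\left(\frac{\log(1/\delta)+\ell\log M}{\eps^2}+\frac{|\cY|}{\eps}\right)\right)\ \text{senses.}
\]
\end{theorem}
\begin{proof}
For a channel of capacity $C$, apply Proposition~\ref{prop:ci} to the window $[(C-2)_+,C+2]$. Here $c_1e^{-c_0}\le4$ and $c_1=\cO(\log M)$, and an error larger than $\eps$ remains larger than $\eps$ after clipping. So the unclipped estimate is within $\eps$ of $C$ with probability at least $1-\alpha$, for a sample size $n=\cO((\log(1/\alpha)+\ell\log M)/\eps^2+|\cY|/\eps)$ that does not depend on $C$. Use these estimates in Lemma~\ref{lem:median}, whose proof does not need the values to lie in $[0,1]$.
\end{proof}

Algorithm~\ref{alg:loc} finds the window. It first determines $\Cs$ up to a constant factor and then, if $\Cs$ is large, up to an additive constant.

\begin{algorithm}[t]
\caption{\texttt{Locate}}\label{alg:loc}
\begin{algorithmic}
\Require $\gamma=1/100$. All queries refer to the current window $[0,\bar c]$.
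\For{$i=0,1,\dots$}
\State $\bar c\gets2^{-i}\log M$, \ $j\gets\texttt{Median}([k],1/8,\gamma)$
\State \textbf{if} the answer to $(j,1/8,\gamma/(i+1)^2)$ is at least $1/4$ \textbf{then} leave the loop
\EndFor
\State \textbf{if} $\bar c\le4$ \textbf{then} return $[0,\bar c]$
\State $j\gets\texttt{Median}([k],1/\bar c,\gamma)$, \ $\tilde C\gets\bar c\times{}$answer to $(j,1/\bar c,\gamma)$
\State Return $[(\tilde C-2)_+,\tilde C+2]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:locate}
With probability at least $0.95$, \texttt{Locate} returns a window satisfying \eqref{eq:window}, and its number of senses is bounded by the right-hand side of \eqref{eq:main}.
\end{lemma}
\begin{proof}
Let $i^\star$ be the index at which $\bar c/2<\Cs\le\bar c$. Except with probability $\gamma(1+\pi^2/6)<3\gamma$, every answer tested against $1/4$ is accurate and \texttt{Median} succeeds at index $i^\star$ if that index is reached. The answer at $i^\star$ then exceeds $1/2-1/8-1/8$, so the loop ends by $i^\star$. When it ends, the tested arm has value at least $1/8$. Thus $\Cs\le\bar c\le8\Cs$, which gives \eqref{eq:window} if $\bar c\le4$. Otherwise $\Cs>1/2$, and $\Cs-2\le\tilde C\le\Cs+1$ except with probability $2\gamma$. This gives \eqref{eq:window} again.

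On these events, \eqref{eq:n} and Lemma~\ref{lem:median} bound the number of senses by
\[
\cO\left(|\cX|\,\frac{k(\ell+|\cY|)+\log(i^\star+1)}{\Cs}+k|\cX|(\Cs\ell+|\cY|)\right).
\]
Since $\bD_j\le\min\{1,\Cs\}$, we have $\Cs H\ge(k-1)\max\{\Cs,1/\Cs\}$ and $\sum_j\bD_j^{-1}\ge(k-1)\max\{1,1/\Cs\}$. This absorbs the terms containing $k$. Finally, $i^\star\le\log_2((\log M)/\Cs)$. So $\log(i^\star+1)$ is $\cO(\ell)$ if $\Cs\ge1$, and $\cO(\ell+\log\log(16/\Cs))$ otherwise. In the latter case, $\log\log(16/\Cs)/\Cs=\Cs L(\Cs)\le e\,\Cs e^{-\Cs}L(\bD_{\min})$.
\end{proof}

\section{A Gap-Dependent Lower Bound}\label{sec:lower}

It is observed in \cite{egger} that the divergences in their converse cannot be bounded in terms of the gaps. We take a different route: we fix the capacities and construct difficult channels that have them.

\begin{theorem}\label{thm:lower}
Let $C_1,\dots,C_k\ge0$ have a unique maximum $\Cs\le\log M-\eta$, where $0<\eta\le\log2$. There are channels from $\cX$ to $\cY$ with these capacities on which every $\delta$-correct policy satisfies
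\begin{equation}\label{eq:lb1}
\EE[\tau]\ge\frac{\eta^2}{288}\,|\cX|\,\Cs e^{-\Cs}\sum_{j\ne\js}\Delta_j^{-2}\,\log\frac1{2.4\delta}.
\end{equation}
Moreover, on average over the $k!$ orderings of these channels,
\begin{equation}\label{eq:lb2}
\EE[\tau]\ge c_{M,\eta}\,\Cs H\Big(\log\frac1\delta+\Ent\Big),
\end{equation}
where $c_{M,\eta}>0$ depends only on $M$ and $\eta$.
\end{theorem}

For fixed alphabets and $\eta$, we have $\sum_j\bD_j^{-1}\le\Cs H$, so \eqref{eq:main} matches \eqref{eq:lb2} for every $\delta$ up to the additive term $\Cs L(\bD_{\min})$. For arbitrary alphabets, the bounds match with universal constants once $\delta$ is below an explicit threshold.

\begin{corollary}\label{cor:tight}
Fix capacities with $\Cs\le\log M-0.1$ and with gaps in $[\Delta_{\min},\Delta_{\max}]\subset(0,1]$. Suppose that
\[
\log\frac1\delta\ge\log\log\frac{16}{\Delta_{\min}}+e^{\Cs}\Big(\ell+\frac{|\cY|\Delta_{\max}}{\Cs}\Big).
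\]
Then, with the infimum over $\delta$-correct policies and the supremum over instances having these capacities,
\[
\inf\sup\EE[\tau]=\Theta\Big(|\cX|\,\Cs e^{-\Cs}\sum_{j\ne\js}\Delta_j^{-2}\,\log\frac1\delta\Big).
\]
\end{corollary}
\begin{proof}
Combine \eqref{eq:lb1} with \eqref{eq:main}, using $\Ent=\cO(\log\log(16/\Delta_{\min}))$ and $\sum_j\Delta_j^{-1}\le\Delta_{\max}H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Let $m=\min\{M,\lceil2e^{\Cs}\rceil\}$, so that $\Cs+\eta\le\log m\le\Cs+\log3$. Pick $m$ output letters. Split $\cX$ into $m$ classes indexed by these letters, each of size at least $\lfloor|\cX|/m\rfloor$. For $q\in[1/m,1]$, let $V^q$ map an input of class $y$ to $y$ with probability $q$, and otherwise to a uniformly chosen one of the other $m-1$ letters. This is an $m$-ary symmetric channel with repeated rows. Its capacity $\phi(q)=\kl(q,1/m)$ is convex and increases strictly from $0$ to $\log m$. Let channel $j$ be $V^{q_j}$ with $\phi(q_j)=C_j$, and write $\qs=q_{\js}$ and $p=1-\qs$.

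\emph{A divergence estimate.} The binary entropy of $p$ is at most $2\sqrt p$, so $\eta\le\log m-\Cs\le2\sqrt p+p\log m$. Hence
\begin{equation}\label{eq:p}
\frac1p\le\max\Big\{\frac{16}{\eta^2},\frac{2\log m}{\eta}\Big\}\le\frac{16(1+\Cs)}{\eta^2}.
\end{equation}
We have $\phi(1/m)=\phi'(1/m)=0$, and $\phi''(q)=1/(q(1-q))\ge1/\qs$ for $q\le\qs$. Therefore
\[
\frac{(\qs-1/m)^2}{\qs}\le\min\{2\Cs,1\}\le\frac{3\Cs}{1+\Cs}.
\]
Convexity of $\phi$ gives $\qs-q_j\le(\qs-1/m)\Delta_j/\Cs$. Bounding relative entropy by the $\chi^2$-divergence, we conclude that
\begin{equation}\label{eq:klb}
\kl(q_j,\qs)\le\frac{(\qs-q_j)^2}{\qs p}\le\frac{48\,\Delta_j^2}{\eta^2\Cs}.
\end{equation}

\emph{Proof of \eqref{eq:lb1}.} We use the change-of-measure inequality of \cite[Lemma~1]{kaufmann}, with the pairs (channel, letter) as arms. For two instances with different best channels, it states the following. The expected numbers of senses of the arms under the first instance, weighted by the divergences from the first instance to the second, sum to at least $\kl(1-\delta,\delta)\ge\log(1/(2.4\delta))$.

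Fix $j\ne\js$ and a set $\mathcal{B}\subset\cX$ containing one letter of each class. Replace the rows of channel $j$ indexed by $\mathcal{B}$ with those of $V^{q'}$, where $\qs<q'<1$. The new channel has capacity at least $\phi(q')>\Cs$, so it is now the best. Each modified row has divergence $\kl(q_j,q')$. Letting $q'\downarrow\qs$ shows that, on the original instance, channel $j$ is sensed with letters from $\mathcal{B}$ at least $\log(1/(2.4\delta))/\kl(q_j,\qs)$ times in expectation. There are $\lfloor|\cX|/m\rfloor\ge|\cX|e^{-\Cs}/6$ disjoint choices of $\mathcal{B}$. Summing over them and over $j$, and using \eqref{eq:klb}, proves \eqref{eq:lb1}.

\emph{Proof of \eqref{eq:lb2}.} We use the following result, \cite[Thm.~2.1]{yzz}; see also \cite[Thm.~1.1]{akl}. Let an algorithm be $\delta$-correct, with $\delta<0.1$, for unit-variance Gaussian arms with means in $[0,1]$. On any such instance with gap vector $d$, its expected number of samples, averaged over the orderings of the arms, is at least a universal constant times $H(d)(\log(1/\delta)+\Ent(d))$.

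Let $\Phi$ be the standard normal distribution function, $z_0=\Phi^{-1}(1/m)$ and $\sigma=\lceil\Phi^{-1}(\qs)-z_0\rceil$. The sum of $\sigma^2$ samples of an arm with mean $\nu$ exceeds $-\sigma z_0$ with probability $q(\nu)=\Phi(z_0+\sigma\nu)$. With private randomness, these samples simulate one sense of $V^{q(\nu)}$, whose capacity increases strictly in $\nu\in[0,1]$. A $\delta$-correct channel policy thus yields a $\delta$-correct Gaussian algorithm that takes $\sigma^2\tau$ samples. Our channels correspond to the means $\nu_j=(\Phi^{-1}(q_j)-z_0)/\sigma\in[0,1]$.

Write $\asymp$ for equality up to factors depending only on $M$ and $\eta$. By \eqref{eq:p}, $[1/m,\qs]$ lies in a compact subinterval of $(0,1)$ that depends only on $M$ and $\eta$. Hence $\sigma\asymp1$, $\nu_{\js}-\nu_j\asymp\qs-q_j$, and $\phi''\asymp1$ on $[1/m,\qs]$. The last relation gives $\Cs\asymp(\qs-1/m)^2$ and $\bD_j\asymp\Delta_j\asymp(\qs-q_j)(\qs-1/m)$. So the Gaussian gaps satisfy $\nu_{\js}-\nu_j\asymp\bD_j/\sqrt{\Cs}$. The quoted result and Lemma~\ref{lem:stable} now give \eqref{eq:lb2}.
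\end{proof}

\section{Conclusion}\label{sec:concl}

At high confidence, the worst-case cost of identifying the best channel is governed by the gaps, the number of input letters, and the factor $\Cs e^{-\Cs}$. The construction in Section~\ref{sec:lower} shows where this factor comes from: the input alphabet can hold about $|\cX|e^{-\Cs}$ disjoint sub-channels, and ruling out each of them takes about $\Cs\Delta_j^{-2}\log(1/\delta)$ senses.

Several questions remain. We have not shown that the terms of \eqref{eq:main} that are free of $\delta$ depend optimally on the alphabets, and bias-corrected estimators in the style of \cite{jiao,wuyang} may reduce them. Corollary~\ref{cor:tight} does not cover gaps above one nat or capacities very close to $\log M$. Finally, our converse is a worst case over transition matrices. Particular instances may be cheaper for a policy that stops sending unpromising input letters, as suggested in \cite{egger}.

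\appendix

Appendices~\ref{app:moment}--\ref{app:upper} complete the proof of the confidence interval. Appendix~\ref{app:el} analyzes Algorithm~\ref{alg:el}.

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Let $\psi(z)=e^z-1-z$, so that $\psi(z)\le z^2e^{z_+}/2$. Since $\log\EE e^{-sU}\le\EE\psi(-sU)$, both claims follow from
\[
\EE[U^2e^{sU_-}]\le16uv .
\]

Suppose $v\le1$. For $z\ge0$, comparing power series gives $z^2e^{z/2}\le3\psi(z)$, and the inequality $(2+z)e^{-z}\ge2-z$ gives $z^2\le(2+z)\psi(-z)$. As $U\le u$ and $u\ge1$, it follows that $U^2e^{sU_-}\le3u\,\psi(-U)$. Moreover $\EE\psi(-U)\le e^v-1\le2v$, which settles this case.

Suppose $v>1$. We have $\EE U_-=\EE U_+\le u$. By Jensen's inequality, also $\EE U_+=\EE U_-\le\log(1+e^v)\le2v$. Hence $\EE U_+^2\le2uv$. For $0\le z\le4v$ we have $z^2e^{sz}\le4evz$. For $z>4v$ we have $z^2e^{sz}\le z^2e^{z/4}\le3e^{3z/4}\le3e^{z-v}$. The event $U<0$ therefore contributes at most $4ev\,\EE U_-+3e^{-v}\EE e^{-U}\le4euv+3$. The total is at most $(2+4e+3)uv\le16uv$. \qed

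\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

Write $\cT_x=\cT_{x,u_x}$, and let
\[
\hat Q(y)=\sum_xP(x)\hat W_x(y),\qquad Q'(y)=\sum_{x:\,y\notin\cT_x}P(x)\hat W_x(y)\le\hat Q(y).
\]
The mutual information is the mean of $\log(\hat W_x(y)/\hat Q(y))$ under $P(x)\hat W_x(y)$. For pairs of positive probability,
\[
\log\frac{\hat W_x(y)}{\hat Q(y)}\le
\begin{cases}
\log\dfrac1{P(x)}\le c+u_x,&y\in\cT_x,\\[2ex]
Z_x(y)+\log\dfrac{\hat W_x(y)}{W_x(y)}+\log\dfrac{Q(y)}{Q'(y)},&y\notin\cT_x.
\end{cases}
\]
Two applications of $\log z\le z-1$ give
\begin{align*}
\sum_{y\notin\cT_x}\hat W_x(y)\log\frac{\hat W_x(y)}{W_x(y)}&\le\KL{\hat W_x}{W_x}+W_x(\cT_x)-\hat W_x(\cT_x),\\
\sum_yQ'(y)\log\frac{Q(y)}{Q'(y)}&\le1-\sum_yQ'(y)=\sum_xP(x)\hat W_x(\cT_x).
\end{align*}
On taking the mean, the terms $\hat W_x(\cT_x)$ cancel, and what remains is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:uppertail}}\label{app:upper}

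\emph{One row at one level.} Fix $x$ and $u$, and write $f=f_{x,u}$ and $\omega=W_x(\cT_{x,u})$. Under $W_x$,
\[
\EE f=\EE\min\{Z_x,c+u+1\}\le c,\qquad f\le c+u+2,\qquad\EE e^{-f}\le e^{-\omega}(1+\omega)\le1 .
\]
By continuity there is $\zeta\le c$ with $\EE\max\{f,\zeta\}=c$. The variable $U=\max\{f,\zeta\}-c$ has mean zero and satisfies $U\le3u$ and $\EE e^{-U}\le e^c$. Lemma~\ref{lem:moment} gives $\EE U^2\le48uc$.

Put $\lambda=\eps/(192c)$ and $s=\lambda/u$. Then $sU\le1$. Since $e^z\le1+z+z^2$ for $z\le1$,
\[
\EE e^{s(f-c)}\le\EE e^{sU}\le e^{48ucs^2}=e^{s\eps/4}.
\]
Consequently, the variable
\[
R_{x,u}=\frac{n\lambda}{u}\Big(\langle\hat W_x,f_{x,u}\rangle-c-\frac\eps4\Big)
\]
satisfies $\EE e^{R_{x,u}}\le1$.

\emph{All levels and all rows.} Define
\[
R_x=\log\sum_{u\ge1}2^{-u}e^{R_{x,u}},\qquad R'_x=\frac n2\KL{\hat W_x}{W_x}-|\cY| .
\]
Then $R_{x,u}\le R_x+u$ for all $u$, and $\EE e^{R_x}\le1$. By \eqref{eq:agrawal} with $t=n/2$, also $\EE e^{R'_x}\le1$. Let
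\[
F=\sum_x(R_x-\log|\cX|)_+,\qquad F'=\sum_x(R'_x-\log|\cX|)_+ .
\]
The rows are sampled independently, so $\EE e^F\le(1+1/|\cX|)^{|\cX|}\le e$, and likewise for $F'$. With probability at least $1-\alpha$, both $F$ and $F'$ are at most $\log(2e/\alpha)$. Assume that this event occurs.

\emph{The data-dependent input.} Suppose that $\hat C>c+\eps$. Let $P$ achieve the capacity of $\hat W$ with at most $M$ letters. By \eqref{eq:mass}, $P(x)<e^{-c}$. On the support of $P$, put $u_x=\lceil\log(1/P(x))-c\rceil\ge1$. Since $(1+z)e^{-z}\le1$, we have $P(x)u_x\le e^{-c}$. Since $u_x\le\log(e/P(x))$ and $\log^2(ez)$ is concave for $z\ge1$, Jensen's inequality gives
\[
\sum_xP(x)u_x^2\le\log^2(eM)\le\ell,\qquad\sum_xP(x)u_x\le\log(eM).
\]
Using $R_x\le\log|\cX|+(R_x-\log|\cX|)_+$, and the same for $R'_x$, we get
\[
\sum_xP(x)u_x(R_x+u_x)\le2\ell+e^{-c}F,\qquad\sum_xP(x)R'_x\le\ell+e^{-c}F' .
\]
Lemma~\ref{lem:trunc} and $\eps\le c$ now yield
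\begin{align*}
\hat C&\le c+\frac\eps4+\frac1{n\lambda}\sum_xP(x)u_x(R_x+u_x)+\frac2n\sum_xP(x)\big(R'_x+|\cY|\big)\\
&\le c+\frac\eps4+\frac{194\,c}{n\eps}\Big(2\ell+e^{-c}\log\frac{2e}\alpha\Big)+\frac{2|\cY|}{n}\le c+\eps ,
\end{align*}
which is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:el}}\label{app:el}

Number the arms so that $\js=1$ and $0=d_1\le d_2\le\dots\le d_k$. We analyze each phase as if it were run without its limit on the charge, but with the test on $h_1+\dots+h_r$. For part (i) this is harmless, since the limit can only suppress an output. A round is \emph{executed} if it passes the test. Over the executed rounds of a phase, $\sum_r\alpha_r\le\beta$.

\emph{Two observations.} The threshold $\theta_r-3\eps_r$ is at most $\mu_1-2\eps_r$ when $\theta_r$ is accurate. Hence:
\begin{itemize}
\item[(A)] If $\theta_r$ is accurate, then an arm of $\cS_r$ with $d_j\le\eps_r$ whose screening answers are accurate survives round $r$.
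\end{itemize}
Call an executed round \emph{regular} if \texttt{Median} succeeds, $\theta_r$ is accurate, all screening answers for arm $1$ are accurate, and in each pass at most a quarter of the answers are inaccurate. Given the past, round $r$ is irregular with probability at most $(1+1+1+4)\alpha_r=7\alpha_r$. Let $N_r=|\{j:d_j\le12\cdot2^{-r}\}|$.
\begin{itemize}
\item[(B)] If all rounds before $r$ are regular, then $|\cS_r|<2N_r$.
\end{itemize}
This is clear for $r=1$. If rounds $1,\dots,r$ are regular, then arm $1$ survives them by (A), so $d_{j_r}\le\eps_r$ and $\theta_r\ge\mu_1-2\eps_r$. An arm with $d_j>6\eps_r$ is then removed by any pass that answers it accurately. The last pass queries fewer than $2|\cS_{r+1}|$ arms, so $|\cS_{r+1}|<N_{r+1}+|\cS_{r+1}|/2$. This proves (B).

\emph{Proof of (i).} Let $m$ range over the powers of two in $[1,k]$. Let $G_m=\sum_{j\ge2m}d_j^{-2}\in[0,\infty]$. Let $E_{t,m}$ be the event that, in phase $t$, the arms of $[m]$ receive at least $m/2$ inaccurate screening answers in total.

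Some $\theta_r$ in some phase is inaccurate with probability at most $\beta\sum_tt^{-2}\le2\beta$. Suppose this does not happen, and phase $t$ outputs an arm other than $1$. By (A), $E_{t,1}$ occurs. Let $m$ be the largest power of two for which $E_{t,m}$ occurs. We claim that
\begin{equation}\label{eq:Gm}
G_m\le4\cdot2^t .
\end{equation}
Take a power of two $m'\in[2m,k]$. More than $m'/2\ge1$ arms of $[m']$ receive only accurate screening answers. By (A), they survive every round with $\eps_r\ge d_{m'}$. Since the phase produces an output, it executes a first round $r(m')$ with $\eps_r<d_{m'}$, and $|\cS_{r(m')}|>m'/2$. The values $m'$ with a given $r(m')=r$ therefore sum to less than $4|\cS_r|$. Thus
\[
G_m\le\sum_{m'}m'd_{m'}^{-2}\le\sum_{m'}m'4^{r(m')}\le4\sum_rh_r\le4\cdot2^t ,
\]
which is \eqref{eq:Gm}. It remains to sum $\Pr[E_{t,m}]$ over the pairs $(t,m)$ that satisfy \eqref{eq:Gm}.

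We use the following form of Chernoff's bound. Suppose the conditional probabilities of a sequence of events sum to at most $\nu$ on every path. Then the number $X$ of events that occur satisfies $\EE e^{\lambda X}\le\exp((e^\lambda-1)\nu)$ for $\lambda\ge0$, so $\Pr[X\ge z]\le(e\nu/z)^z$ for $z\ge\nu$. With $\nu=m\beta$, this gives
\begin{equation}\label{eq:crude}
\Pr[E_{t,m}]\le(2e\beta)^{m/2}.
\end{equation}

To obtain decay in $t$, call an executed round \emph{crowded} if $|\cS_r|>8m$. The crowded rounds come first. Let $\cR$ be the set of crowded rounds whose predecessors are all regular. Membership in $\cR$ is known when a round begins. For $r\in\cR$, (B) gives $N_r>4m$, so more than half of the arms counted by $N_r$ have index at least $2m$. Therefore
\[
\sum_{r\in\cR}h_r\le4\sum_{j\ge2m}\ \sum_{r:\,2^r\le12/d_j}4^r\le768\,G_m .
\]
If no round of $\cR$ is irregular, then $\cR$ contains every crowded round. So $E_{t,m}$ implies one of three events.
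\begin{enumerate}
\item Some round of $\cR$ is irregular. This has probability at most $7\cdot768\,\beta G_m2^{-t}$.
\item The arms of $[m]$ receive at least $m/4$ inaccurate screening answers in the rounds of $\cR$. By Markov's inequality, this has probability at most $4\cdot768\,\beta G_m2^{-t}$.
\item They receive at least $m/4$ such answers in rounds that are not crowded. Chernoff's bound with $\nu=m\beta t^{-8/m}$ shows that this has probability at most $(4e\beta)^{m/4}t^{-2}$.
\end{enumerate}
The probability that $E_{t,m}$ occurs together with one of the first two events is at most the geometric mean of $8448\,\beta G_m2^{-t}$ and the bound \eqref{eq:crude}. Hence
\[
\Pr[E_{t,m}]\le(4e\beta)^{m/4}\Big(\sqrt{8448\,\beta G_m2^{-t}}+t^{-2}\Big).
\]
Summed over the $t$ that satisfy \eqref{eq:Gm}, the bracket is $\cO(1)$. Summing over $m$ and adding $2\beta$, the error probability is $\cO(\beta^{1/4})=\cO(\delta/K_1)$. This is at most $\delta$ when $K_1$ is large.

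\emph{Proof of (ii).} Consider a phase with $2^t=z\Lambda$, where $z\ge1400e$. With probability at least $1-7\beta\ge1-\delta$, all its executed rounds are regular. Assume that they are. Every round that is reached has $|\cS_r|\ge2$, so (B) gives $N_r\ge2$ and $|\cS_r|\le4(N_r-1)$. In particular $2^r\le12/d_2$, and summing over these rounds,
\begin{equation}\label{eq:sums}
\sum_r4^r=\cO(d_2^{-2}),\qquad\sum_r2^r|\cS_r|=\cO\Big(\sum_{j\ge2}d_j^{-1}\Big).
\end{equation}
Let $\cA_s$ and $p_s$ be as in Definition~\ref{def:ent} for $d=(d_j)_{j\ge2}$. An arm of $\cA_s$ is counted by $N_r$ only if $r\le s+3$, and $4^s|\cA_s|\le4H(d)p_s$. Hence
\[
h_r\le1400\,H(d)\,\tilde p_r,\qquad\text{where }\tilde p_r=\frac34\sum_{s\ge r-3}4^{r-s-3}p_s .
\]
The distribution $\tilde p$ on $\mathbb{Z}$ is the convolution of $p$ with a shifted and reflected geometric law of entropy less than $1$. Its entropy is thus at most $\Ent(d)+1$. Since $\Lambda\ge H(d)$, we have $\sum_rh_r\le1400\,H(d)\le2^t/e$. So every round that is reached is executed, and the phase ends with an output. As $h\log(2^t/h)$ increases for $h\le2^t/e$,
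\begin{equation}\label{eq:entsum}
\sum_rh_r\log\frac{2^t}{h_r}=\cO\Big(H(d)\Big(1+\Ent(d)+\log\frac{2^t}{H(d)}\Big)\Big).
\end{equation}

Pass $i$ of round $r$ queries at most $2^{1-i}|\cS_r|$ arms. With Lemma~\ref{lem:median}, the charge of round $r$ is therefore
\[
\cO\Big(h_r\Big(\log\frac1\delta+\log\frac{2^t}{h_r}+a\Big)+b\,2^r|\cS_r|+4^r\log t\Big).
\]
From $t=\log_2(2^td_2^2)+2\log_2(1/d_2)$ we get $d_2^{-2}\log t=\cO\big(d_2^{-2}\log(2^td_2^2)+L(d_2)\big)$. For $0<h\le\Lambda$ we have $h\log(2^t/h)\le\Lambda(1+\log z)$. Apply this with $h=H(d)$ and with $h=d_2^{-2}$. By \eqref{eq:sums} and \eqref{eq:entsum}, the total charge of the phase is $\cO(\Lambda(1+\log z))$.

This is at most $2^t=z\Lambda$ once $z$ exceeds a universal constant $z_0$, and then the limit on the charge is never exceeded. Take the phase with $z\in[z_0,2z_0)$. With probability at least $1-\delta$, the algorithm stops in this phase or earlier, after a total charge of at most $2^{t+1}=\cO(\Lambda)$. \qed

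\end{document}
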